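# Detection Implies Targeting: Rate-Optimal Sample Splitting for Bounded Heterogeneous Effects in Proximal Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment heterogeneity is often assessed by learning a priority rule on one part of the data and estimating a rank-weighted average treatment effect (RATE) on the rest. We show that, with a suitable learner and suitable rank weights, this strategy loses only a constant factor in sample size, with no smoothness or sparsity assumption on the effects. Take any test of heterogeneity for an $n$-unit randomized trial with binary outcomes. Suppose that effects are bounded, and that the proximal doubly robust scores have conditional mean squared error at most $\sigma^2$ and $L_2$ bias at most a small multiple of $n^{-1/2}$. Wherever the test has power, $O(\sigma^2n)$ confounded observations suffice to learn a rule with standardized gain of order at least $n^{-1/2}$ and to confirm it on held-out data.

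We also characterize the minimax sample size for detection, when the covariate law is known and $\sigma$ exceeds an absolute constant. For arbitrary classes of effects and of score biases, bounded by a small absolute constant, it is of order $\sigma^2$ times that of the corresponding trial problem, and a held-out RATE attains it. The fixed weights of the usual AUTOC statistic can lose a factor of order $\log n$ in squared gain. Our learner is explicit, but is not computationally efficient in general.

## 1. Introduction

Proxy variables make it possible to learn conditional average treatment effects (CATEs) in the presence of unmeasured confounding. Sverdrup and Cui (2023) proposed the *P-learner*, which regresses proximal doubly robust scores on covariates. Since treatment effects are never observed, they recommend checking the result by sample splitting. One ranks held-out units by the fitted CATE and tests whether highly ranked units benefit more, using the RATE of Yadlowsky et al. (2025).

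A significant RATE comes with a rule for deciding whom to treat first. An insignificant one is harder to interpret, because a test that does not have to produce a rule might have found heterogeneity. We therefore ask two questions. Is there heterogeneity that can be detected but cannot be exploited by any learned ranking? And how much does hidden confounding add to the cost of detection?

We answer both for bounded effects, without restricting their form.

- **Detection implies targeting.** Every trial test can be converted into a learner. If the score bias is $O(n^{-1/2})$ with a small constant, the learned rule is confirmed by a held-out RATE wherever the test has power (Theorem 1).
- **The cost of confounding is the score variance.** For a known covariate law, uniformly small effects and biases, and $\sigma\ge27$, the minimax sample size is of order $\sigma^2$ times that of the corresponding trial problem. The bias need not be $O(n^{-1/2})$ for this result (Theorem 2).
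- **The rank weights matter.** These results weight ranks by the learned rule itself. With AUTOC weights or a single subgroup, the worst-case loss in squared gain is of order $\log n$ (Theorem 3, whose upper bound takes the covariate law as known).

### 1.1 Detection, Estimation and Targeting

One reason to expect a gap is that detection can be far easier than estimation. With $k$ equally likely covariate cells, heterogeneity of size $\rho$ can be detected with about $\sqrt k/\rho^2$ observations, whereas estimating it takes about $k/\rho^2$. Between these sample sizes no estimator is accurate, and bounds on CATE estimation error give no guarantee for the RATE.

A rule need not be accurate to be useful, however. To be confirmed on $n$ new units, its covariance with the CATE only has to exceed a constant times $n^{-1/2}$ times its standard deviation. We construct such a rule by recording how a subsampled version of the test reacts to the outcome of a unit with covariate $x$, while null data are gradually replaced by real data.

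### 1.2 Previous Work

Proximal identification is due to Miao et al. (2018) and Tchetgen Tchetgen et al. (2020), and the doubly robust score to Cui et al. (2024). Sverdrup and Cui (2023) give an oracle bound for CATE estimation by kernel regression, following Nie and Wager (2021). More recently, Bozkurt et al. (2026) study doubly robust learning of heterogeneous responses, and Wang et al. (2026) study inference with weak proxies. Under unconfoundedness, Kennedy et al. (2024) and Liu and Neykov (2026) study minimax CATE estimation, Crump et al. (2008) give direct tests of heterogeneity, and Chernozhukov et al. (2025) give split-sample tests.

The efficiency of data splitting has been studied at least since Cox (1975). Split-sample tests are known to be rate-optimal, or nearly so, for particular classes. Examples include problems solved by degenerate U-statistics (Kim and Ramdas, 2024), smooth regressions (Lundborg et al., 2024), and discrete, smooth and Gaussian sequence models (Gerber et al., 2023). Each of these works designs a learner for its class. We are not aware of a result covering every class.

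The closest general results are the reductions from learning to refutation of Vadhan (2017) and Kothari and Livni (2018), based on the hybrid argument of Yao (1982). They turn a test using $n$ observations into a predictor with advantage of order $1/n$. Confirming such an advantage can take order $n^2$ observations. We also use a hybrid argument, but obtain standardized gain $n^{-1/2}$ with high probability, which reduces $n^2$ to $n$. In Bayesian models, identities such as that of Guo et al. (2005) relate information to prediction on average over a prior. Our guarantee holds at each individual alternative.

Our proofs borrow three further ideas: the stability of bagging (Soloff et al., 2024), forward–backward martingale decompositions (Lyons and Zheng, 1988), and the comparison of noisy channels with erasure channels (see Makur and Polyanskiy, 2018). We prove the versions that we need.

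## 2. Assessing Heterogeneity under Unmeasured Confounding

### 2.1 Setup

We observe independent copies of $(X,A,Y,Z,W)$, with binary treatment $A$, proxies $Z,W$, and an unmeasured confounder $U$. A law is *proximal* if it satisfies the conditions of Sverdrup and Cui (2023). These are consistency, positivity, completeness of $Z$ and of $W$ for $U$ given $(A,X)$, the independences

$$Y\perp Z\mid U,X,A,\qquad W\perp(Z,A)\mid U,X,\qquad (Y(0),Y(1))\perp A\mid U,X,$$

and the existence of square-integrable bridge functions with

$$\mathbb E[Y-h^*(W,A,X)\mid Z,A,X]=0,\qquad \mathbb E[q^*(Z,a,X)\mid W,A=a,X]=\frac1{\mathbb P(A=a\mid W,X)}.$$

The CATE then equals $\tau^*(x)=\mathbb E[h^*(W,1,x)-h^*(W,0,x)\mid X=x]$ (Miao et al., 2018; Cui et al., 2024). Its heterogeneous part is $\theta=\tau^*-\mathbb E\tau^*(X)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$.

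Let $\hat h,\hat q$ be bridge estimates from an independent sample. We treat them as fixed and do not count that sample. The score is

$$\hat\Gamma=(2A-1)\,\hat q(Z,A,X)\{Y-\hat h(W,A,X)\}+\hat h(W,1,X)-\hat h(W,0,X).$$

By the bridge equations, its conditional bias is

$$b(x):=\mathbb E[\hat\Gamma\mid X=x]-\tau^*(x)=-\mathbb E[(2A-1)(\hat q-q^*)(\hat h-h^*)\mid X=x].$$

**Assumption 1.** $\mathbb E[(\hat\Gamma-\tau^*(X))^2\mid X]\le\sigma^2$ almost surely, where $\sigma\ge1$.

**Assumption 2.** $\|b\|\le\delta$.

**Assumption 3.** $|\theta|\le1/2$.

Weak proxies make $q^*$, and hence $\sigma$, large. Assumption 2 holds with $\delta=\|\hat q-q^*\|_{L_4}\|\hat h-h^*\|_{L_4}$. For bounded effects, Assumption 3 is a choice of units.

Our benchmark is a trial with the same covariate law, in which $A$ is a fair coin and $Y$ is binary with

$$\mathbb P(Y=1\mid A,X)=\tfrac12+(A-\tfrac12)\theta(X).$$

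Its information is carried by $O=(X,R)$, where $R=(2A-1)(2Y-1)\in\{\pm1\}$ has $\mathbb E[R\mid X]=\theta(X)$. Let $Q_\theta$ be the law of $O$. A *trial test* is a measurable $[0,1]$-valued function $\psi$ of $n$ such observations, which we may take to be symmetric. Its *advantage* is

$$\Delta_\psi(\theta)=Q_\theta^n\psi-Q_0^n\psi .$$

### 2.2 Priority Rules and RATE

A priority rule is a function $S\in L_2(P_X)$. Let $\mathrm{TOC}(p)$ be the mean of $\theta$ over the fraction $p$ of units with the largest $S$, with ties broken at random. With $p_t=\mathbb P(S(X)>t)$,

$$\mathrm{Cov}(S,\tau^*)=\int_{-\infty}^\infty \mathrm{Cov}(1\{S>t\},\tau^*)\,dt=\int_{-\infty}^{\infty} p_t\,\mathrm{TOC}(p_t)\,dt .$$

This covariance is therefore a RATE, with nonnegative weights set by the distribution of $S$. We define the *standardized gain*

$$\mathcal G(S)=\mathrm{Cov}(S,\tau^*)/\mathrm{sd}(S),$$

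with $\mathcal G(S)=0$ for constant $S$. On $N$ held-out units, with $\bar S$ the sample mean of $S(X_i)$, we compute

$$T=\frac1N\sum_i(S(X_i)-\bar S)\hat\Gamma_i,\qquad \hat s^2=\frac1N\sum_i(S(X_i)-\bar S)^2. \tag{1}$$

### 2.3 A Learner Built from a Test

We first define a learner for trial data. Fix $K\ge2n$, and let $\Psi(o_1,\dots,o_K)$ be the average of $\psi$ over all $n$-element subsets of its arguments. Given $O_1,\dots,O_{2K}$, form null observations $O_i'=(X_{K+i},\epsilon_i)$ with independent fair signs $\epsilon_i$. Put

$$\phi_i(o)=\Psi(O_1,\dots,O_{i-1},o,O'_{i+1},\dots,O'_K),\qquad 
S_\psi(x)=\frac12\,\mathbb E_\epsilon\sum_{i=1}^K\{\phi_i(x,1)-\phi_i(x,-1)\}. \tag{2}$$

Next we make this learner accept real-valued scores. For a function $F$ of $m$ trial observations, its multilinear extension is

$$\tilde F\big((x_i,v_i)_{i\le m}\big)=\sum_{r\in\{\pm1\}^m}F\big((x_i,r_i)_{i\le m}\big)\prod_{i=1}^m\frac{1+r_iv_i}{2}.$$

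Given $N\ge m$ pairs $(X_i,V_i)$, let $\mathbb U_NF$ be the average of $\tilde F$ over all ordered $m$-tuples of distinct pairs.

**Algorithm 1.** (Learn and evaluate, using $3N$ observations)

**Step 1.** Form $V_i=\hat\Gamma_i-\hat\Gamma_{N+i}$ for $i\le N$. Differencing removes the unknown average effect.

**Step 2.** From $(X_i,V_i)_{i\le N}$, compute the rule $\hat S=\mathbb U_NS_\psi$, with $m=2K$.

**Step 3.** On the last $N$ observations compute (1) with $S=\hat S$. Reject homogeneity if $T>\hat s\,\eta/\sqrt\alpha$, where $\eta^2=\sigma^2/N+\delta^2$.

**Remark 1.** Algorithm 1 has the form of Algorithm 2 of Sverdrup and Cui (2023), with a different learner and different rank weights. It does not use $P_X$. The conservative threshold in Step 3 makes all our statements hold in finite samples.

## 3. Oracle Bounds for Learning and Evaluation

The first proposition shows that the RATE of the rule (2) equals the advantage of the test, up to a small error.

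**Proposition 1.** *For every trial test $\psi$, every $K\ge2n$, every $P_X$ and every $|\theta|\le1/2$, under sampling from $Q_\theta$,*

$$\mathbb E\langle S_\psi,\theta\rangle=\Delta_\psi(\theta),\qquad \mathrm{Var}\langle S_\psi,\theta\rangle\le\frac{17n}{K},\qquad \mathbb E\|S_\psi\|^2\le3n .$$

The second shows that any trial procedure can be reproduced, in mean square, from noisier and slightly biased scores.

**Proposition 2.** *Let $|\theta|\le1/2$ and $v\ge1$. Let the pairs $(X_i,V_i)$ be independent copies of $(X,V)$, where*

$$\mathbb E[V\mid X]=\theta(X)+e(X),\qquad \mathbb E[(V-\theta(X))^2\mid X]\le v.$$

*Let $F$ be a square-integrable function of $m$ trial observations, with values in a separable Hilbert space $\mathcal H$. If $N\ge6vm$, then for every $\mu\in\mathcal H$,*

$$\mathbb E\|\mathbb U_NF-\mu\|_{\mathcal H}^2\le \exp(3m\|e\|^2)\;Q_\theta^m\|F-\mu\|_{\mathcal H}^2 .$$

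Combining them gives our first main result. All proofs are in the Appendix.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are constants $C,c>0$, depending only on $\alpha$, such that the following holds. Let $\psi$ be any trial test on $n$ observations, and run Algorithm 1 with $K=\lceil3008n/\alpha\rceil$. Suppose that Assumptions 1 and 2 hold, that $N\ge C\sigma^2n$, and that $\delta\le cn^{-1/2}$.*

*(a) If $\tau^*$ is constant, the algorithm rejects with probability at most $\alpha$.*

*(b) If Assumption 3 holds and $\Delta_\psi(\theta)\ge1/2$, then with probability at least $1-\alpha$ the algorithm rejects and*

$$\mathcal G(\hat S)\ge\frac{\sqrt\alpha}{24\sqrt n}.$$

Part (b) holds separately at each $(P_X,\theta)$. If $\psi$ adapts to unknown smoothness, sparsity or design, so does the learner. When $N\asymp\sigma^2n$, the bias condition is the usual product-rate requirement $\delta\lesssim\sigma N^{-1/2}$.

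We next compare the held-out RATE with all tests based on the confounded data, and allow larger biases. Fix $P_X$. Let $\Theta$ and $\mathcal B$ be nonempty sets of mean-zero functions bounded by $1/20$, with $0\in\mathcal B$. We define two sample sizes, either of which may be infinite.

- $n^*(\Theta,\mathcal B)$ is the least $n$ for which some trial test satisfies $Q_b^n\psi\le1/4$ and $Q_{\theta+b}^n\psi\ge3/4$ for all $\theta\in\Theta$ and $b\in\mathcal B$.
- $N^*(\Theta,\mathcal B,\sigma)$ is the least sample size at which, for every given $(\hat h,\hat q)$, some test of $\theta=0$ against $\theta\in\Theta$ has both error probabilities at most $0.05$. The test may use all of $(X,A,Y,Z,W)$. Errors are taken over all proximal laws with covariate law $P_X$ that satisfy Assumption 1 and $b-\mathbb Eb(X)\in\mathcal B$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $P_X,\Theta,\mathcal B$ as above and all $\sigma\ge27$,*

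$$c\,\sigma^2\,n^*(\Theta,\mathcal B)\;\le\;N^*(\Theta,\mathcal B,\sigma)\;\le\;C\,\sigma^2\,n^*(\Theta,\mathcal B).$$

*The upper bound holds for all $\sigma\ge1$. It is attained by Steps 1 and 2 of Algorithm 1, followed by comparing the held-out RATE estimate $T$ with a fixed number.*

Taking $\mathcal B=\{0\}$ shows that the sample size in Theorem 1 has the optimal order for every such $\Theta$, when $\psi$ is an optimal trial test and $\sigma\ge27$.

**Remark 2.** The other two rates in Theorem 1 are also sharp. For a single $\theta$, Chebyshev's inequality applied to $\sum_i\theta(X_i)R_i$, and the identity $\chi^2(Q_\theta^n,Q_0^n)=(1+\|\theta\|^2)^n-1$, give

$$\frac{\log 2}{\|\theta\|^2}\le n^*(\{\theta\},\{0\})\le\frac{17}{\|\theta\|^2}. \tag{3}$$

At this sample size $n$, every rule has $\mathcal G(S)\le\|\theta\|\le\sqrt{17/n}$. Also, $n^*(\{\theta\},\{0,-\theta\})=\infty$. The proof of Theorem 2 thus shows that, for $\sigma\ge27$, a bias allowance $\delta=5n^{-1/2}$ can defeat every test at every sample size.

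## 4. A Motivating Example

Let $X$ be uniform on an even number $k$ of cells, and let $0<\rho\le1/20$. Among mean-zero functions bounded by $1/20$, let $\Theta$ consist of those with $\|\theta\|\ge\rho$, and $\mathcal B$ of those with $\|b\|\le\rho/4$.

The trial problem is classical (Ingster and Suslina, 2003). Under $Q_f$, the statistic

$$k\binom n2^{-1}\sum_{i<j}R_iR_j1\{X_i=X_j\}$$

has mean $\|f\|^2$ and variance at most $4\|f\|^2/n+2k/\{n(n-1)\}$. It separates $\|f\|\le\rho/4$ from $\|f\|\ge3\rho/4$ once $n\gtrsim\sqrt k/\rho^2$. Conversely, assigning values $(\rho,-\rho)$ or $(-\rho,\rho)$ at random to pairs of cells gives a mixture within $\chi^2$ distance $\exp(n^2\rho^4/k)-1$ of $Q_0^n$. Theorem 2 therefore gives, for $\sigma\ge27$,

$$N^*\asymp\sigma^2\sqrt k/\rho^2 .$$

This holds although the bias may be of order $\rho$, which is much larger than $\sigma/\sqrt{N^*}\asymp\rho k^{-1/4}$. If the bias is a small multiple of $\rho k^{-1/4}$, Theorem 1 also supplies a rule with gain of at least that order.

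Our construction is linear in $\psi$, so we can see what it does by applying it directly to the statistic above. The result is $\hat S(x)\propto\sum_iV_i1\{X_i=x\}$, the raw cell totals. These can be almost pure noise as estimates of $\theta$, yet they rank units well enough to be confirmed. Such rules were already known to work in this example. Theorem 1 gives the same conclusion for a scan statistic, a permutation test built on a neural network, or any other trial test.

## 5. Assessing Subgroups and the AUTOC

Sverdrup and Cui (2023) use the unweighted area $\mathrm{AUTOC}(S)=\int_0^1\mathrm{TOC}(p)\,dp$. Let $\Pi$ be a unit's uniformly distributed percentile under $S$, counted from the top, with ties broken at random. Then

$$\mathrm{AUTOC}(S)=\mathrm{Cov}(w_S,\tau^*),\qquad w_S=\mathbb E[-\log\Pi-1\mid S(X)].$$

The standardized AUTOC is thus $\mathcal G(w_S)$. If $S=1_H$ indicates a subgroup, then $w_S$ is an increasing affine function of $1_H$. In that case the AUTOC and the statistic (1) agree after standardization.

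**Theorem 3.** *(a) Let $P_X$ be known and put $\ell=n\log(en)$. For every $\alpha\in(0,1)$ there are $C,c,c'>0$, depending only on $\alpha$, with the following property. For every trial test $\psi$ on $n$ observations and every $N\ge C\sigma^2\ell$, there is a randomized learner that uses $4N$ observations and outputs a subgroup $H$. If Assumptions 1–3 hold, $\delta\le c\ell^{-1/2}$ and $\Delta_\psi(\theta)\ge1/2$, then with probability at least $1-\alpha$,*

$$\mathcal G(1_H)\ge c'\ell^{-1/2},$$

*and Step 3 applied to $1_H$ on $N$ new observations rejects.*

*(b) There is a sequence of mean-zero effects $|\theta|\le1/20$, with $X$ uniform on $[-1,1]$ and $n^*=n^*(\{\theta\},\{0\})\to\infty$, along which, for an absolute constant $C$,*

$$\sup_S\mathcal G(w_S)\le C\,(n^*\log n^*)^{-1/2}.$$

In part (b), the rule $S=\theta$ with its own weights has gain of order $(n^*)^{-1/2}$, by (3). The logarithm is therefore caused by the fixed weights, and no choice of learner removes it.

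## 6. Discussion and Extensions

For bounded effects and sufficiently accurate bridges, requiring a test to produce a ranking costs only a constant factor in sample size. Proposition 1 is not specific to causal inference. It applies whenever one tests a binary label against fair coin flips and the label probabilities lie in $[1/4,3/4]$.

The results have several limits. The constants are large, and we have not optimized them. We do not claim that a P-learner tuned for mean squared error is optimal for detection. The lower bound in Theorem 2 concerns models specified through the variance and bias of a given score, so further structure on the bridge functions may permit better tests. When the bias is much larger than $n^{-1/2}$, Theorem 2 provides a test, but we have not shown that the underlying rule has positive true gain.

Finally, the trial learner (2) can be approximated with $2Kn$ calls to $\psi$ per evaluation. Each of its $K$ summands is $n/K$ times an average of terms bounded by $1/2$. Replacing each average by $n$ independent draws gives an unbiased approximation with mean squared error at most $n/(4K)$. The operator $\mathbb U_N$, in contrast, can require exponential time. Finding conditions under which it has an efficient substitute is a natural next step.

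## A. Proofs of Propositions 1 and 2

We use the decomposition of Hoeffding (1948). Consider a symmetric square-integrable kernel of order $m$. Let $\zeta_j$ be the second moment of its canonical component of order $j$, with $\zeta_0$ the squared mean. The kernel has second moment $\sum_j\binom mj\zeta_j$. Its U-statistic on $N$ independent observations has second moment

$$\sum_{j=0}^m\binom mj^2\binom Nj^{-1}\zeta_j\le\sum_{j=0}^m\binom mj\Big(\frac mN\Big)^j\zeta_j. \tag{4}$$

In particular, the variance of the U-statistic is at most $m/N$ times that of the kernel. These formulas extend coordinatewise to Hilbert-valued kernels.

### Proof of Proposition 1

Put $p=n/K\le1/2$ and $g_i(x)=\{\phi_i(x,1)-\phi_i(x,-1)\}/2$. By Jensen's inequality it suffices to prove the claims for $S=\sum_ig_i$, before averaging over $\epsilon$. The $O_i$ and $O_i'$, for $i\le K$, are all independent, with laws $Q_\theta$ and $Q_0$ respectively.

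*A deterministic stability bound.* Fix $o_1,\dots,o_K$, and let $\Psi_{-j}$ be the average of $\psi$ over the $n$-subsets that omit $j$. For a uniformly random $n$-subset $I$,

$$c_j:=\mathrm{Cov}(\psi(o_I),1\{j\in I\})=(1-p)(\Psi-\Psi_{-j}).$$

The covariance matrix of the indicators has largest eigenvalue $\lambda=p(1-p)K/(K-1)$, and $\mathrm{Var}\,\psi(o_I)\le1/4$. Hence

$$\sum_jc_j^2=\mathrm{Cov}\Big(\psi(o_I),\sum_jc_j1\{j\in I\}\Big)\le\frac12\Big(\lambda\sum_jc_j^2\Big)^{1/2}.$$

It follows that

$$\sum_j(\Psi-\Psi_{-j})^2\le\frac{pK}{4(1-p)(K-1)}\le p. \tag{5}$$

*Stability along the hybrid path.* Let $u_i$ be the average of $\psi$ over the $n$-subsets of $(O_1,\dots,O_{i-1},O'_{i+1},\dots,O'_K)$. Define

$$J_i=\mathbb E(\phi_i(O_i)-u_i)^2,\qquad J_i'=\mathbb E(\phi_i(O_i')-u_i)^2 .$$

Apply (5) to $(O_1,\dots,O_i,O'_{i+1},\dots,O_K')$. Its first $i$ entries are exchangeable, so $iJ_i\le p$. Applying (5) to $(O_1,\dots,O_{i-1},O_i',\dots,O_K')$ similarly gives $(K-i+1)J_i'\le p$.

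Since $dQ_\theta/dQ_0\in[1/2,3/2]$, we also have $J_i\le\frac32J_i'$ and $J_i'\le2J_i$. Therefore $(K+1)J_i\le\frac52p$ and $(K+1)J_i'\le3p$, and

$$\sum_iJ_i\le\tfrac52p,\qquad\sum_iJ_i'\le3p. \tag{6}$$

*The norm.* We have $\|g_i\|^2\le Q_0(\phi_i-u_i)^2$. By Cauchy–Schwarz and (6),

$$\mathbb E\|S\|^2\le K\sum_iJ_i'\le3n.$$

*The gain.* Direct calculation gives $Q_\theta\phi_i-Q_0\phi_i=\langle g_i,\theta\rangle$. Also $\phi_i(O_i)=\phi_{i+1}(O'_{i+1})$, so the sum of $\phi_i(O_i)-\phi_i(O_i')$ telescopes. This yields

$$\langle S,\theta\rangle=\Psi(O_{1:K})-\Psi(O'_{1:K})-M+M',$$

where

$$M=\sum_i\{\phi_i(O_i)-Q_\theta\phi_i\},\qquad M'=\sum_i\{\phi_i(O_i')-Q_0\phi_i\}.$$

Given $O'_{1:K}$, the summands of $M$ are martingale differences in increasing $i$. Given $O_{1:K}$, the summands of $M'$ are martingale differences in decreasing $i$. Thus both sums have mean zero, and (6) gives $\mathbb EM^2\le\frac52p$ and $\mathbb EM'^2\le3p$.

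The difference $\Psi(O_{1:K})-\Psi(O'_{1:K})$ has mean $\Delta_\psi(\theta)$ and, by (4), variance at most $p/2$. Hence $\mathbb E\langle S,\theta\rangle=\Delta_\psi(\theta)$ and

$$\mathrm{Var}\langle S,\theta\rangle\le\big(\sqrt{1/2}+\sqrt{5/2}+\sqrt3\big)^2p\le17p.\qquad\blacksquare$$

### Proof of Proposition 2

The operator $\mathbb U_N$ is linear and preserves constants, so we may take $\mu=0$. Symmetrizing $F$ leaves $\mathbb U_NF$ unchanged and does not increase the right-hand side, so we may take $F$ symmetric.

For $f\in L_2(Q_\theta)$, let $Lf$ be its extension that is affine in the label, regarded as a function of $(X,V)$. Then $\tilde F=L^{\otimes m}F$. On functions of $(X,V)$, define

$$Dg=\mathbb Eg+\sqrt{m/N}\,(g-\mathbb Eg).$$

The right-hand side of (4) for the kernel $\tilde F$ is the second moment of $D^{\otimes m}\tilde F$. Operator norms multiply under Hilbert tensor products, so

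$$\mathbb E\|\mathbb U_NF\|_{\mathcal H}^2\le\|DL\|_{\rm op}^{2m}\,Q_\theta^m\|F\|_{\mathcal H}^2 .$$

To bound $\|DL\|_{\rm op}$, write $f(x,r)=c+f_0(x)+f_1(x)r$ with $c=Q_\theta f$. Then

$$t^2:=\mathrm{Var}_{Q_\theta}f=\|f_0+f_1\theta\|^2+\mathbb E[f_1^2(1-\theta^2)]\ge\|f_0+f_1\theta\|^2+\tfrac34\|f_1\|^2 .$$

With $\beta^2=\frac43\|e\|^2$, this gives

$$|\mathbb ELf-c|=|\langle f_1,e\rangle|\le\beta t,\qquad \mathrm{Var}(Lf)\le2\|f_0+f_1\theta\|^2+2v\|f_1\|^2\le\tfrac83vt^2 .$$

Using $N\ge6vm$ and $2\beta|c|t\le2\beta^2c^2+t^2/2$, we obtain

$$\mathbb E(DLf)^2\le(|c|+\beta t)^2+\tfrac12t^2\le(1+2\beta^2)(c^2+t^2).$$

Thus $\|DL\|_{\rm op}^{2m}\le(1+\frac83\|e\|^2)^m\le\exp(3m\|e\|^2)$. $\blacksquare$

## B. Proof of Theorem 1

*Learning.* Under Assumptions 1–3, the differenced scores satisfy $\mathbb E[V\mid X]=\theta+b-\mathbb Eb$, with $\|b-\mathbb Eb\|\le\delta$. By Minkowski's inequality,

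$$\mathbb E[(V-\theta(X))^2\mid X]\le(2\sigma+\tfrac12)^2\le9\sigma^2.$$

Suppose that $N\ge108\sigma^2K$ and $6K\delta^2\le1$. Apply Proposition 2 with $m=2K$ twice: to $F=\langle S_\psi,\theta\rangle$ with $\mu=\Delta_\psi(\theta)$, and to $F=S_\psi$ with $\mu=0$. Together with Proposition 1, this gives

$$\mathbb E\big(\langle\hat S,\theta\rangle-\Delta_\psi(\theta)\big)^2\le\frac{47n}K,\qquad\mathbb E\|\hat S\|^2\le9n. \tag{7}$$

If $\Delta_\psi(\theta)\ge1/2$ and $K\ge3008n/\alpha$, then each of the events $\langle\hat S,\theta\rangle<1/4$ and $\|\hat S\|^2>36n/\alpha$ has probability at most $\alpha/4$. Since $\theta$ is centered, $\langle\hat S,\theta\rangle=\mathrm{Cov}(\hat S,\tau^*)$. Hence $\mathcal G(\hat S)\ge\sqrt\alpha/(24\sqrt n)$ with probability at least $1-\alpha/2$.

*Evaluation.* Fix any rule $S$ and put $s=\mathrm{sd}(S)$. Write $T=T_0+\hat s\,\varepsilon$, where $T_0$ is the sample covariance of $S$ and $\theta$, with divisor $N$, and

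$$\varepsilon=\frac1N\sum_i\frac{S(X_i)-\bar S}{\hat s}\{\hat\Gamma_i-\tau^*(X_i)\}.$$

We set $\varepsilon=0$ if $\hat s=0$. Conditioning on the covariates and using Cauchy–Schwarz for the bias gives $\mathbb E\varepsilon^2\le\eta^2$. If $\tau^*$ is constant, then $T_0=0$, and Chebyshev's inequality proves (a).

In general, $T_0$ is $(1-1/N)$ times the U-statistic with kernel $\frac12\{S(x)-S(x')\}\{\theta(x)-\theta(x')\}$. Under Assumption 3 this kernel has second moment at most $s^2/2$. Therefore

$$\mathbb ET_0=(1-1/N)\,s\,\mathcal G(S),\qquad\mathrm{Var}\,T_0\le s^2/N,\qquad\mathbb E\hat s^2\le s^2,\qquad \mathbb E\varepsilon^2\le\eta^2. \tag{8}$$

Let $\mathcal G(S)>0$ and $\gamma=\alpha/6$, and note that $1/N\le\eta^2$. With probability at least $1-3\gamma$,

$$T_0\ge s\mathcal G(S)/2-s\eta/\sqrt\gamma,\qquad \hat s\le s/\sqrt\gamma,\qquad|\varepsilon|\le\eta/\sqrt\gamma.$$

On this event, $T-\hat s\eta/\sqrt\alpha\ge s\{\mathcal G(S)/2-3\eta/\gamma\}$. We conclude that

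$$\mathcal G(S)>36\eta/\alpha\quad\Longrightarrow\quad\text{Step 3 rejects with probability at least }1-\alpha/2. \tag{9}$$

Choose $C$ large and $c$ small enough that $N\ge108\sigma^2K$, $6K\delta^2\le1$ and $36\eta/\alpha<\sqrt\alpha/(24\sqrt n)$. Applying (9) conditionally on $\hat S$ proves (b). $\blacksquare$

## C. Proof of Theorem 2

### Upper Bound

Let $\psi$ attain $n=n^*(\Theta,\mathcal B)$. The estimates in Appendix B use $\tau^*$ only through Assumptions 1–3. We may therefore replace $\tau^*$ by $\mathbb E[\hat\Gamma\mid X]$. This replaces $\delta$ by $0$ and $\theta$ by $f=\theta+b-\mathbb Eb$, where $|f|\le1/10$.

Take $K=640^2n$ and $N=\lceil108\sigma^2K\rceil$. By (7) and (8),

$$\mathbb E|T-\Delta_\psi(f)|\le\sqrt{\frac{47n}K}+3\sqrt n\Big(\frac1{2N}+\frac1{\sqrt N}+\frac\sigma{\sqrt N}\Big)\le8\sqrt{\frac nK}.$$

Thus $|T-\Delta_\psi(f)|<1/4$ with probability at least $0.95$. Under the null, $\Delta_\psi(f)\le\frac14-Q_0^n\psi$. Under the alternative, $\Delta_\psi(f)\ge\frac34-Q_0^n\psi$. Rejecting when $T>\frac12-Q_0^n\psi$ therefore has both error probabilities at most $0.05$.

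### A Least Favorable Data Generating Process

We start with a model indexed by a proxy strength $\kappa\in(0,1]$ and a function $|f|\le1/5$. Let $U$ be a fair sign independent of $X$. Given $(U,X)$, let $\tilde A=2A-1$, $W$ and $Z$ be independent signs with means $U/2$, $U/2$ and $\kappa U$.

Writing $\tilde a=2a-1$, Bayes' rule gives

$$m(w,a):=\mathbb E[U\mid W=w,A=a]=\tfrac25(w+\tilde a).$$

Using independent noise, draw binary potential outcomes with

$$\mathbb P(Y(a)=1\mid U,W,X)=\tfrac12-\tfrac54f(X)\{U-m(W,a)\}\in[0.05,0.95].$$

Then $\mathbb E[Y(a)\mid U,X]=\frac12-f(X)(U-\tilde a/2)$, so the CATE is $f$. The independence and completeness conditions hold, and the bridges are

$$h^*=\tfrac12-f(x)(2w-\tilde a/2),\qquad q^*=\tfrac83\Big(1-\frac{\tilde az}{2\kappa}\Big).$$

Indeed, their conditional means given $(U,A,X)$ are $\mathbb E[Y\mid U,A,X]$ and $1/\mathbb P(A\mid U)$. With $m=m(W,A)$, the observed outcome satisfies

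$$\mathbb E[2Y-1\mid X,A,Z,W]=-\frac52f(X)\,\frac{\kappa Z(1-m^2)}{1+\kappa mZ}. \tag{10}$$

The coefficient of $f(X)$ is at most $\frac52\kappa(1+|m|)\le4.5\kappa$ in absolute value.

Now fix $\theta\in\Theta\cup\{0\}$ and $b\in\mathcal B$, and put $\kappa=3/\sigma$. Toss a fair coin $\Lambda\in\{1,2\}$, independent of $X$, and record it as an extra coordinate of $U$, $Z$ and $W$. If $\Lambda=1$, use the model above with parameters $(\kappa,2(\theta+b))$. If $\Lambda=2$, use it with parameters $(\kappa_2,-2b)$, where $\kappa_2\in(0,1]$. The resulting law is proximal, with bridges defined within each stratum, and its CATE is $\theta$.

Take $\hat h=1/2$ and $\hat q=1\{\Lambda=1\}q^*$. These do not depend on $(\theta,b,\kappa_2)$. We have $\mathbb E[\hat\Gamma\mid X]=\theta+b$ and $|\hat\Gamma|\le2/\kappa$. Hence the score bias is $b$, and Assumption 1 holds because $2/\kappa+1/20\le\sigma$.

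### Lower Bound

Let $\varphi$ be a test on $N$ observations with both error probabilities at most $0.05$ for this $(\hat h,\hat q)$. As $\kappa_2\to0$, the observed laws converge in total variation, so the error bounds also hold in the limit.

In the limit law, $(A,Z,W)$ is independent of $X$ and has a known distribution that does not depend on $(\theta,b)$. By (10), with $f=\theta+b$,

$$\mathbb E[2Y-1\mid X,A,Z,W]=\xi(A,Z,W)f(X)$$

for a known function $\xi$ with $|\xi|\le9\kappa$.

We turn $\varphi$ into a trial test. Put $\pi=81\kappa^2=729/\sigma^2\le1$. For each $i\le N$, simulate $(A_i,Z_i,W_i)$ and an independent Bernoulli$(\pi)$ variable $I_i$.

- If $I_i=1$, draw a trial observation $(X_i,R_i)\sim Q_f$ and set $V_i=\xi_iR_i/\pi$.
- If $I_i=0$, simulate $X_i\sim P_X$ and set $V_i=0$.

Given $(X_i,A_i,Z_i,W_i)$, the variable $V_i$ has the same mean as $2Y_i-1$. Its conditional second moment is $\xi_i^2/\pi\le1$, while that of $2Y_i-1$ is $1$. Substituting $V_i$ for $2Y_i-1$ in a function affine in that variable is therefore an $L_2$ contraction, and so is its $N$-fold tensor power.

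The multilinear extension $\tilde\varphi$, evaluated at the $V_i$, thus satisfies

$$\mathbb E\tilde\varphi^2\le0.05\ \text{ under the null},\qquad \mathbb E(1-\tilde\varphi)^2\le0.05\ \text{ under the alternative}.$$

Let $n=\lceil20\pi N\rceil$, and reject if $\sum_iI_i\le n$ and $\tilde\varphi\ge1/2$. This uses at most $n$ trial observations. By Markov's inequality, its error probabilities are at most $0.2$ under the null and $0.2+0.05$ under the alternative. Averaging over the simulation gives a trial test, so $n^*\le\lceil20\pi N\rceil$.

Since $|f|\le1/10$, one trial observation cannot suffice, and $n^*\ge2$. Therefore $20\pi N\ge n^*/2$, that is,

$$N\ge\frac{\sigma^2n^*}{40\cdot729}.$$

If $n^*=\infty$, the same argument shows that no finite $N$ works. $\blacksquare$

## D. Proof of Theorem 3

### Part (a)

Run Steps 1 and 2 with $\alpha/2$ in place of $\alpha$. By Appendix B, with probability at least $1-\alpha/4$ the resulting rule has gain at least $g=\sqrt{\alpha/2}/(24\sqrt n)$. Condition on such a rule, and standardize it to a rule $S$ with mean zero and variance one. Put

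$$L=1/g,\qquad p_t=\mathbb P(S>t),\qquad\omega_t=\sqrt{p_t(1-p_t)},\qquad z_t=\mathcal G(1\{S>t\}).$$

Clipping $S$ to $[-L,L]$ changes its covariance with $\theta$ by at most $1/(2L)=g/2$. Hence

$$\int_{-L}^Lz_t\,\omega_t\,dt\ge g/2 .$$

By Cauchy–Schwarz,

$$\Omega:=\int_{-L}^L\omega_t\,dt\le1+\Big(\int_1^L\frac{dt}t\Big)^{1/2}\Big(\int_1^L2t\,\mathbb P(|S|\ge t)\,dt\Big)^{1/2}\le1+\sqrt{\log L}.$$

Let $\nu$ be the probability measure with density $\omega_t/\Omega$ on $[-L,L]$. Then

$$\|z\|_{L_2(\nu)}\ge r:=\frac{g}{2(1+\sqrt{\log L})},$$

and $r$ is at least $\ell^{-1/2}$ times a constant depending only on $\alpha$.

From $2N$ new observations, form differenced scores as in Step 1 and set

$$\hat z_t=\frac1{N\omega_t}\sum_{i=1}^NV_i\,\big(1\{S(X_i)>t\}-p_t\big).$$

Since $\mathbb E[V^2\mid X]\le16\sigma^2$, we have $\mathbb E\|\hat z-z\|_{L_2(\nu)}^2\le\delta^2+16\sigma^2/N$. Put $\gamma=\alpha/20$. For suitable $C$ and $c$, this bound is at most $\gamma^3r^2$. With probability at least $1-\gamma$, we then have $\|\hat z-z\|_{L_2(\nu)}\le\gamma r$ and $\|\hat z\|_{L_2(\nu)}\ge r/2$.

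Draw $t$ from the distribution proportional to $\hat z_t^2\,\nu(dt)$. On the event just described, the probability that $|\hat z_t|<\gamma r$ or $|\hat z_t|<2|\hat z_t-z_t|$ is at most

$$\frac{\gamma^2r^2+4\gamma^2r^2}{r^2/4}=20\gamma^2.$$

Otherwise, $z_t$ has the sign of $\hat z_t$ and $|z_t|\ge\gamma r/2$. Output $H=\{S>t\}$ if $\hat z_t>0$, and its complement if not. If any step is undefined, output an arbitrary set.

With probability at least $1-\alpha/4-\gamma-20\gamma^2\ge1-\alpha/2$, we obtain $\mathcal G(1_H)\ge\gamma r/2$. After enlarging $C$ and reducing $c$ so that $36\eta/\alpha<\gamma r/2$, statement (9) completes the proof.

### Part (b)

For $0<a\le1/20$, let

$$\theta(x)=\mathrm{sign}(x)\min\{a|x|^{-1/2},1/20\},\qquad\text{so that}\qquad\|\theta\|^2=a^2\Big(1+\log\frac1{400a^2}\Big).$$

By (3), $n^*\to\infty$ as $a\to0$, and $n^*\le17/a^2$. Using (3) again, for all small $a$,

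$$a^2\le\frac{17}{n^*\{1+\log(n^*/6800)\}}. \tag{11}$$

Let $H$ be a set of probability $p$. Since $|X|$ is uniform on $[0,1]$, we have $\mathbb E[|\theta|1_H]\le2a\sqrt p$. Applying this also to the complement, and using $\mathbb E\theta=0$, gives

$$|\mathrm{Cov}(1_H,\theta)|\le2\sqrt2\,a\sqrt{p(1-p)}. \tag{12}$$

Now fix any nonconstant rule $S$. Write $w=w_S$, $s=\mathrm{sd}(w)$, $p_t=\mathbb P(w>t)$ and $\omega_t=\sqrt{p_t(1-p_t)}$. The weight $w$ is a nondecreasing function of $S$, with mean zero and $w\ge-1$. Hence $\{w>t\}=\{\Pi<p_t\}$ almost surely, and

$$\mathbb E[w1\{w>t\}]=\int_0^{p_t}(-\log u-1)\,du=p_t\log(1/p_t).$$

The left-hand side is at least $tp_t$ and, by Cauchy–Schwarz, at most $s\omega_t$. Using $\log(1/p)\ge1-p$, we deduce

$$p_t\le e^{-t},\qquad\omega_t\le s,\qquad\sqrt{p_t}\log(1/p_t)\le s.$$

In particular $p_1\le1/e$, and

$$\int_{-\infty}^\infty\omega_t\,dt\le2s+\int_0^\infty\min\{\sqrt{p_1},e^{-t/2}\}\,dt=2s+\sqrt{p_1}\,\{\log(1/p_1)+2\}\le5s.$$

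Integrating (12) over the level sets of $w$ gives $\mathrm{Cov}(w,\theta)\le10\sqrt2\,as$. Thus $\mathcal G(w_S)\le15a$ for every $S$, and (11) completes the proof. $\blacksquare$
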